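# SHARP WORST-CASE LIMITS ON THE EXTRA MULTIPLIERS IN DUFFIN'S DUAL PROGRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffin closed the duality gap for programs given by finite convex functions on $R^n$ by adding a vanishing linear term to the Lagrange function. We determine how far this term can be restricted. A set of linear terms prescribed in advance recovers the value of every consistent program exactly when it contains the origin and approaches it within every open half-plane whose edge passes through it. If each nonaffine constraint involves only the two ends of an edge of a graph, the number of variables the term must involve is, in the worst consistent case, the matching number of the graph. For semidefinite programs the term is a matrix, and the rank needed in the worst case is the matching number of the sparsity graph of the data. For dense programs of order $n$ this is $\lfloor n/2\rfloor$. If the matrix must shrink along a single ray, the worst case over consistent programs of order $n$ with finite value rises to exactly $n-\lfloor(\sqrt{8n+1}-1)/2\rfloor$.

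## 1. Introduction.

Our subject is the dual that Duffin [3] attached to the following problem.

**Program P.** *Given convex functions $g_0,\dots,g_p:R^n\to R$, find*
$$M_P=\inf g_0(z)$$
*over the points $z$ with $g_j(z)\le 0$ for $j=1,\dots,p$.*

The ordinary Lagrange dual can fall short of $M_P$. Duffin's remedy is a vector $w$ of $n$ extra multipliers, which we call a *tilt*. Put
$$L(z,\lambda,w)=g_0(z)+\sum_{j=1}^p\lambda_jg_j(z)+w\cdot z,\qquad D(w)=\sup_{\lambda\ge0}\inf_z L(z,\lambda,w).$$
Thus $D(0)$ is the ordinary dual value. We confine the tilt to a set $\mathcal W\subseteq R^n$.

**Program Q($\mathcal W$).** *With $\sup\emptyset=-\infty$, find*
$$M(\mathcal W)=\lim_{\nu\to\infty}\ \sup\{D(w): w\in\mathcal W,\ |w|\le1/\nu\}.$$

Program P is *consistent* if it has a feasible point, and Q($\mathcal W$) is *consistent* if $M(\mathcal W)>-\infty$. Duffin's theorem says that P and Q($R^n$) are in *perfect duality*: a finite value for either program makes the other consistent, and consistency of both makes the values finite and equal. (His report defines consistency of Q more weakly. The present reading is needed for finiteness when $g_0$ decreases sublinearly to $-\infty$.) We write $M_Q=M(R^n)$.

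**DEFINITION.** *The set $\mathcal W$ is* universal *if $M(\mathcal W)=M_P$ for every consistent Program P on $R^n$. A vector $v$, possibly zero, is a* closing direction *for P if $D(tv)\to M_P$ as $t\downarrow0$.*

We ask how much of the tilt can be discarded, and obtain four exact answers.

- Theorem 1 describes all universal sets, and all sets that preserve perfect duality.
- Theorem 2 gives, for every sparsity pattern of the nonaffine constraints, the number of nonzero extra multipliers needed by the worst consistent program of finite value.
- Theorem 3 treats semidefinite programs with a given sparsity graph. Perfect duality holds for all of them under a bound on the rank of the tilt exactly when the bound is at least the matching number.
- Theorem 4 gives the worst-case least rank of a closing direction for consistent semidefinite programs of finite value, in terms of the order and the number of equations.

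The upper bounds start from the multipliers supplied by Duffin's theorem and simplify them. The lower bounds are explicit programs, most of them assembled from copies of a single two-variable gap.

The closest earlier results are those of Duffin and Jeroslow [4], Jeroslow [7] and Borwein [1]. They show that one ray of tilts suffices, the ray being chosen after the program is known. For semidefinite programs the customary tilt is a multiple of the identity, of rank $n$; see [13]. Facial reduction [2] and the structure theory of weak infeasibility [8, 9] allow the identity to be replaced by the projector of a face, whose rank can be $n-1$. That theory supplies the lemma of Section 6. We know of no earlier sharp bounds on the support or rank of the tilt.

## 2. The tilted value.

If $z$ is feasible then $D(w)\le g_0(z)+w\cdot z$. Hence, for every $\mathcal W$,
$$M(\mathcal W)\le M_P.\tag{1}$$
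Together with Duffin's theorem this gives $M_Q=M_P$ for every consistent P, even when $M_P=-\infty$.

The function $D$ is concave. Let $T$ be a subspace with $M(T)>-\infty$, and let $v$ be a relative interior point of $\{w\in T:D(w)>-\infty\}$. Then
$$\lim_{t\downarrow0}D(tv)=M(T)\tag{2}$$
by [11, Theorems 7.2 and 7.5]. This is the one-ray principle of [1, 4, 7].

Finally, suppose that P is consistent, with feasible set $\Gamma$ and finite value. Since $g_0$ is finite, Fenchel's theorem [11, Theorem 31.1] gives a vector $u$ with
$$M_P=\inf_{z\in R^n}\,[g_0(z)-u\cdot z]+\inf_{z\in\Gamma}u\cdot z,\tag{3}$$
both terms being finite.

By an *open half-plane* we shall mean a set
$$H(u,v)=\{\alpha u+\beta v:\ \alpha\in R,\ \beta>0\},$$
where $u$ and $v$ are linearly independent. Whenever there is a gap, the ray in (2) can be widened to such a set.

**Half-Plane Lemma.** *Let P be consistent with $D(0)<M_P$. Then there is an open half-plane $H$ such that $D(w)\to M_P$ as $w\to0$ in $H$.*

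*Proof.* The hypotheses make $M_P$ finite. Put
$$\psi(w)=\inf_{z\in\Gamma}\,[g_0(z)+w\cdot z],\qquad \Delta=\{w:\psi(w)>-\infty\}.$$
Duffin's theorem, applied to each objective $g_0+w\cdot z$, says that $\psi$ is the upper semicontinuous hull of $D$. So $D=\psi$ on the relative interior of $\Delta$ [11, Theorem 7.4 and Corollary 7.4.1]. In particular $0$ is not in that relative interior.

Take $u$ from (3). It is nonzero, since otherwise $D(0)\ge\inf g_0=M_P$. The first term of (3) shows that $-u\in\Delta$, and the second shows that $u\in\Delta$. Let $v$ be a relative interior point of $\Delta$. It is not a multiple of $u$, for then $0$ would also be a relative interior point.

Let $w=\alpha u+\beta v$ with $\beta>0$ and $|\alpha|+\beta\le1$. Then $w$ is in the relative interior of $\Delta$, and
$$D(w)=\psi(w)\ge(1-|\alpha|-\beta)M_P+|\alpha|\min\{\psi(u),\psi(-u)\}+\beta\psi(v).$$
The right side tends to $M_P$ as $w\to0$. Inequality (1) completes the proof. ∎

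## 3. A test program.

The following is Duffin's example of a gap, placed in an arbitrary plane.

**Program R($u,v$).** *For independent vectors $u,v$ put $x=v\cdot z$ and $y=u\cdot z$. Minimize $e^{-y}$ under the constraint $\sqrt{x^2+y^2}-x\le0$.*

The constraint forces $y=0$, so the value is 1. The origin is optimal, so $D(w)\le1$ for all $w$.

If $w$ is outside the span of $u$ and $v$, then $D(w)=-\infty$. Now let $w=\alpha u+\beta v$. The constraint function is nonnegative and tends to 0 as $x\to\infty$ with $y$ fixed. Hence $D(w)=-\infty$ when $\beta<0$, and
$$D(\alpha u)=\inf_y\,(e^{-y}+\alpha y).$$
This is $-\infty$ for $\alpha<0$, zero for $\alpha=0$, and $\alpha(1-\log\alpha)$ for $\alpha>0$. Therefore
$$M\big(R^n\setminus H(u,v)\big)=0.\tag{4}$$
Tilts outside one open half-plane recover none of the gap.

## 4. Tilts prescribed in advance.

Say that $\mathcal W$ *approaches $0$ in* a set $A$ if $0$ is in the closure of $\mathcal W\cap A$.

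**THEOREM 1.** *(a) A set $\mathcal W\subseteq R^n$ is universal if and only if it contains $0$ and approaches $0$ in every open half-plane.*

*(b) Programs P and Q($\mathcal W$) are in perfect duality for every P on $R^n$ if and only if $\mathcal W$ contains $0$ and approaches $0$ in every open ray $\{tv:t>0\}$, $v\ne0$.*

*Proof.* For the program $g_0=g_1=0$ we have $D(w)=-\infty$ unless $w=0$. So $0\in\mathcal W$ is necessary in both parts.

(a) The half-plane condition is necessary by (4). For sufficiency let P be consistent. If $D(0)=M_P$, use the tilt $0$. Otherwise use the Half-Plane Lemma. In either case (1) gives $M(\mathcal W)=M_P$.

(b) The stated condition and (2) give $M(\mathcal W)=M_Q$ for every P, so Duffin's theorem applies. Conversely, suppose that $\mathcal W$ does not approach $0$ in the ray through $v$. Take $g_0=0$ and $g_1=e^{-v\cdot z}$. Then $D(0)=0$, and $D=-\infty$ off the closed ray through $v$. So $M(\mathcal W)=0$ although P is inconsistent. ∎

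In particular no cone other than $R^n$ preserves perfect duality. (Cones here need not be convex.) A universal cone can be one dimension smaller, and its least size can be computed. By *area* we mean $(n-2)$-dimensional Hausdorff measure, and $\omega$ denotes the area of an equator of the unit sphere in $R^n$.

**COROLLARY 1.** *For $n\ge2$, the infimum of the area in which a universal cone meets the unit sphere is $\tfrac32\omega$. Thus three rays suffice for $n=2$, while no countable family of rays suffices for $n\ge3$.*

*Proof.* A cone containing $0$ is universal exactly when its trace $A$ on the sphere meets every open great semicircle. This requires at least three points on each great circle. For $n=2$, three equally spaced points suffice.

Let $n\ge3$. For the lower bound we may enlarge $A$ to a Borel set of the same area, and assume this area finite. By the Besicovitch–Federer theorem, carried to the sphere by central projection, almost every great circle misses the purely unrectifiable part of $A$. By Crofton's formula, the mean number of points of the rectifiable part on a great circle is $2/\omega$ times its area. (See [5, 3.3.13 and 3.2.48].) Hence $A$ has area at least $\frac32\omega$.

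For the upper bound let $\pi$ be the projection on the first two coordinates. Let $\mathcal W_0$ be the inverse image under $\pi$ of three closed rays at equal angles. Its trace consists of three half-equators, of total area $\frac32\omega$. For $0<\delta<1$ adjoin the cones
$$|\pi w|=\delta2^{-j}|w|,\qquad j=1,2,\dots.$$
Their traces have total area $O(\delta)$.

Consider $H=H(u,v)$. If $\pi v$ is a multiple of $\pi u$, then $H$ meets $\ker\pi\subseteq\mathcal W_0$. If $\pi u$ and $\pi v$ are independent, then $\pi H$ is an open half-plane and meets one of the three rays. In the remaining case $\pi u=0\ne\pi v$. Along $w=\alpha u+v$ the ratio $|\pi w|/|w|$ is then positive, continuous, and tends to 0 as $\alpha\to\infty$. So $H$ meets an adjoined cone. ∎

## 5. Sparse programs.

Let $\mathcal S$ be a family of subsets of $\{1,\dots,n\}$. Program P *has pattern* $\mathcal S$ if each nonaffine constraint function depends only on the variables in some member of $\mathcal S$. The objective and the affine constraints are unrestricted. Let $\kappa$ be the least number of sets covering $\{1,\dots,n\}$, each a member of $\mathcal S$ or a singleton.

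**THEOREM 2.** *Every consistent program with pattern $\mathcal S$ and finite value has a closing direction with at most $n-\kappa$ nonzero coordinates. There is such a program for which $D(w)\le M_P-1$ whenever $w$ has fewer than $n-\kappa$ nonzero coordinates.*

*Proof.* By (1) and (3) it suffices to treat the linear objective $u\cdot z$. Call its value $M$. Deleting a constraint amounts to giving it the multiplier zero, so we may delete nonaffine constraints as long as the value stays $M$. Let $g_1,\dots,g_q$ be those that remain. If $q=0$, linear programming duality gives $D(0)=M$.

Otherwise choose a member of $\mathcal S$ for each of $g_1,\dots,g_q$ containing its variables, and let $U$ be the union of these members. Then
$$\kappa\le q+n-|U|.\tag{5}$$

We first confine the tilt to $R^U$. Let $\Pi$ be the polyhedron defined by the affine constraints, and put
$$f(\zeta)=\inf\{u\cdot z: z\in\Pi,\ z_U=\zeta\}.$$
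This polyhedral function is finite at the projection of a feasible point. So on its polyhedral domain it is a maximum of finitely many affine functions. Minimizing that maximum over that domain, subject to $g_1,\dots,g_q\le0$, is a Program P on $R^U$ with value $M$.

Fix $\delta>0$ and a feasible $z^0$ with $u\cdot z^0\le M+\delta$, and put $\theta=1+\|z^0\|_\infty$. Duffin's theorem on $R^U$ gives $\lambda_1,\dots,\lambda_q\ge0$ and $w\in R^U$ such that $\theta\|w\|_1\le\delta$ and
$$u\cdot z+\sum_{j\le q}\lambda_jg_j(z)+w\cdot z\ge M-\delta\qquad(z\in\Pi).$$
Affine constraints need no qualification [11, Corollary 28.2.2]. So they have multipliers that make $L\ge M-\delta$ on all of $R^n$.

By the formula for the conjugate of a sum [11, Theorem 16.4], this inequality persists when each $g_j$ is replaced by a suitable affine minorant $a_j\cdot z+c_j$. Such a minorant depends only on the variables of $g_j$, so $a_1,\dots,a_q\in R^U$. An affine function that is bounded below is constant. Hence $\sum_j\lambda_jc_j\ge M-\delta$ and
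$$u+\sum_j\lambda_ja_j+w=0,\qquad\lambda\ge0,\quad w\in R^U.\tag{6}$$

Now keep the minorants fixed, and maximize $\sum_j\lambda_jc_j-\theta\|w\|_1$ subject to (6). The solution just found gives at least $M-2\delta$. Evaluation at $z^0$ shows that every solution of (6) satisfies
$$\sum_j\lambda_jc_j-\theta\|w\|_1\le u\cdot z^0+w\cdot z^0-\theta\|w\|_1\le M+\delta-\|w\|_1.$$
Splitting $w$ into positive and negative parts, we have a bounded linear program in standard form. Take a basic optimal solution $(\lambda,w)$. It satisfies
$$\|w\|_1\le3\delta,\qquad \inf_zL(z,\lambda,w)\ge M-2\delta.$$
Moreover the vectors $a_j$ with $\lambda_j>0$, together with the unit vectors $e_i$ with $w_i\ne0$, are linearly independent.

For small $\delta$ all of $\lambda_1,\dots,\lambda_q$ are positive. Otherwise one of them would vanish for arbitrarily small $\delta$, and by (1) its constraint could have been deleted. Independence in $R^U$ and (5) now show that $w$ has at most $|U|-q\le n-\kappa$ nonzero coordinates. One support occurs for arbitrarily small $\delta$. Applying (2) to its coordinate subspace gives the closing direction.

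For the lower bound, shrink a least cover to a partition into $\kappa$ nonempty blocks. On each block $B$ with $|B|\ge2$ place Program R($u,v$), with $u=(1,\dots,1)$ and $v=(1,2,\dots,|B|)$. Add the objectives. Then $D$ is a sum over blocks, and each term is at most the value of its block.

Suppose $w$ has fewer than $n-\kappa=\sum_B(|B|-1)$ nonzero coordinates. Then some $w_B$ has two zero coordinates. So $w_B$ is zero or lies outside the span of $u$ and $v$, and its block contributes at most 0 in place of 1. ∎

**COROLLARY 2.** *The worst-case number in Theorem 2 is $n-\lceil n/k\rceil$ when $\mathcal S$ consists of all sets of size $k$, and in particular $n-1$ for unrestricted programs. When $\mathcal S$ is the edge set of a graph $G$, it is the matching number $\mu(G)$.*

*Proof.* In the first case $\kappa=\lceil n/k\rceil$. The second is Gallai's observation that a partition into $\kappa$ edges and singletons contains $n-\kappa$ edges. ∎

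## 6. Semidefinite programs.

From now on the variable is a real symmetric matrix of order $n$.

**Program S.** *Given symmetric matrices $C,A_1,\dots,A_m$ and $b\in R^m$, minimize $\langle C,X\rangle$ over the matrices $X\succeq0$ with $\langle A_i,X\rangle=b_i$ for $i=1,\dots,m$.*

This is a Program P, with each equation written as two inequalities and with the constraint $\lambda_{\max}(-X)\le0$. A tilt is now a symmetric matrix $W$, and
$$D(W)=\sup\{b\cdot y:\ Z(y)+W\succeq0\},\qquad Z(y)=C-\sum_iy_iA_i.$$

For a subspace $F$ of $R^n$, let $P_F$ be its orthogonal projector, and let $Z|F$ be the quadratic form of $Z$ restricted to $F$. Call a sequence of matrices $Z_\nu$ *asymptotic* if $Z_\nu\succeq-\varepsilon_\nu I$ for some positive $\varepsilon_\nu\to0$.

The next lemma is a form of facial reduction [2, 8, 9]. We prove the version we need.

**Staircase Lemma.** *Let $\mathcal L$ be a nonempty polyhedron of symmetric matrices with recession cone $N$. There are subspaces $R^n=F_0\supsetneq\dots\supsetneq F_k=F$ and linearly independent $H_1,\dots,H_k\in N$ with the following properties, where $E=F^\perp$.*

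*(i) $H_i|F_{i-1}$ is positive semidefinite with kernel $F_i$.*

*(ii) If a symmetric matrix $B$ is positive definite on a subspace $V\subseteq F$, possibly zero, then $B+\sum t_iH_i$ is positive definite on $E+V$ for suitable $t_i\ge0$.*

*(iii) If $Z_\nu\in\mathcal L$ is asymptotic, then a subsequence of $Z_\nu|F$ converges to $Z^*|F\succeq0$ for some $Z^*\in\mathcal L$.*

*Proof.* As long as some $H_i\in N$ has a nonzero positive semidefinite restriction to $F_{i-1}$, choose it and let $F_i$ be the kernel of the restriction. The earlier matrices restrict to zero on $F_{i-1}$, so the $H_i$ are independent. This gives (i).

Put $E_i=F_{i-1}\cap F_i^\perp$. Suppose a form is positive definite on $E_{i+1}+\dots+E_k+V$. By (i) and the Schur complement criterion, adding a large multiple of $H_i$ makes it positive definite on $E_i+\dots+E_k+V$. Taking $i=k,\dots,1$ proves (ii).

The restrictions $\mathcal L|F$ form a polyhedron with recession cone $N|F$. If $Z_\nu|F$ were unbounded, a normalized subsequence would converge to a nonzero positive semidefinite member of $N|F$, and the construction would not have stopped. Since polyhedra are closed, (iii) follows. ∎

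## 7. Rank and matchings.

Let $G$ be a graph on $\{1,\dots,n\}$. Program S *has graph* $G$ if the off-diagonal entries of $C,A_1,\dots,A_m$ vanish outside the edges of $G$. No such condition is placed on the tilt.

We use the Tutte–Berge formula [10]. It provides a set $U$ of vertices with
$$\mu(G)=|U|+\sum_K\lfloor|K|/2\rfloor,\tag{7}$$
where $K$ runs over the vertex sets of the components of $G-U$.

**THEOREM 3.** *For every Program S with graph $G$, restricting the tilts to positive semidefinite matrices of rank at most $\mu(G)$ leaves $M_Q$ unchanged, and so preserves perfect duality. There is a consistent Program S with graph $G$, one equation and value $0$, for which $D(W)=-\infty$ whenever the symmetric matrix $W$ has rank less than $\mu(G)$.*

*Proof.* We may assume $M_Q>-\infty$. Let $\gamma<M_Q$ be real, and put $Y=\{y:b\cdot y\ge\gamma\}$. There are $y_\nu\in Y$ for which $Z(y_\nu)$ is asymptotic. We shall correct this sequence twice, by amounts tending to zero.

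Take $U$ from (7), and let a hat denote deletion of the rows and columns in $U$. Apply the Staircase Lemma to $\mathcal L=\hat Z(Y)$. The matrices of $\mathcal L$ and of its recession cone are block diagonal, with one block for each $K$. By induction on (i), every $F_i$ splits along these blocks. Hence
$$E=\bigoplus_K E_K,\qquad F=\bigoplus_K F_K,\qquad R^K=E_K\oplus F_K.$$

Pass to the subsequence given by (iii). The linear system
$$b\cdot y\ge\gamma,\qquad \hat Z(y)|F=Z^*|F$$
is solvable, and its residual at $y_\nu$ tends to zero. Hoffman's theorem [6] bounds the distance to the solutions of such a system by a constant times the residual. So there are solutions $y'_\nu$ with $y'_\nu-y_\nu\to0$. The full matrices still satisfy $Z(y'_\nu)\succeq-\varepsilon_\nu I$ for some positive $\varepsilon_\nu\to0$.

Next use (ii) with $B=0$ and $V=0$. After scaling, it gives a vector $h$ with $b\cdot h\ge0$ such that $H=-\sum h_i\hat A_i$ satisfies $H|E\succeq I$ and $H|F=0$. Put
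$$y''_\nu=y'_\nu+\varepsilon_\nu h\in Y.$$
Then $Z(y''_\nu)$ is asymptotic, and it is positive semidefinite on each $E_K$ and on each $F_K$.

In every block choose whichever of $E_K$ and $F_K$ has larger dimension. Different blocks do not interact, so $Z(y''_\nu)$ is positive semidefinite on the sum of the chosen subspaces. By (7) this sum has codimension at most $\mu(G)$ in $R^n$. Thus $Z(y''_\nu)$ has at most $\mu(G)$ negative eigenvalues.

Let $W_\nu\succeq0$ be the negative part of $Z(y''_\nu)$. It has rank at most $\mu(G)$, tends to zero, and satisfies $D(W_\nu)\ge\gamma$. Letting $\gamma$ increase to $M_Q$ proves the first assertion.

For the second, take a maximum matching with edges $\{i_l,j_l\}$. Minimize $2\sum_lX_{i_lj_l}$ subject to $\sum_lX_{i_li_l}=0$ and $X\succeq0$. The rows $i_l$ of a feasible matrix vanish, so the value is 0. On the matched vertices $Z(y)$ is a direct sum of $\mu(G)$ copies of
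$$\begin{pmatrix}-y&1\\1&0\end{pmatrix},$$
each with determinant $-1$. So $Z(y)$ has $\mu(G)$ negative eigenvalues, and $Z(y)+W\succeq0$ forces $\operatorname{rank}W\ge\mu(G)$. ∎

For a graph without edges the theorem reduces to linear programming duality. For the complete graph it gives the rank $\lfloor n/2\rfloor$.

## 8. The rank of a closing direction.

In Theorem 2 the passage to a single ray cost nothing, because there are only finitely many supports. The range of a matrix can rotate, and the same passage now has a price. The first instance is
$$Z=\begin{pmatrix}t_1&0&t_2&1&0\\0&t_2&0&0&1\\t_2&0&0&0&0\\1&0&0&0&0\\0&1&0&0&0\end{pmatrix}.$$
As the tilt shrinks, $t_2$ must grow, so the vector $(t_2,1,0)$ in the first row keeps turning. A moving tilt of rank 2 can follow it, but a fixed direction needs rank 3.

In general put
$$T_m(s)=\sum_{i=0}^{m-1}\max(s-i,0),$$
and let $\sigma=\sigma(n,m)$ be the least integer $s\ge0$ with $s+T_m(s)\ge n$.

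**THEOREM 4.** *Let $n\ge2$ and $m\ge1$. Every consistent Program S of order $n$, with at most $m$ equations and finite value, has a closing direction that is an orthogonal projector of rank at most $n-\sigma$. There is such a program for which every symmetric $W$ of smaller rank has $D(\varepsilon W)=-\infty$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $M$ be the value and put $Y=\{y:b\cdot y\ge M\}$. Duffin's theorem gives an asymptotic sequence $Z(y_\nu)$ with $\liminf b\cdot y_\nu\ge M$. Adding vanishing multiples of $b$, we may take $y_\nu\in Y$.

Apply the Staircase Lemma to $\mathcal L=Z(Y)$. Independence of the $H_i$ gives $k\le m$, and (iii) gives $Z^*\in\mathcal L$ with $Z^*|F\succeq0$. Define the subspace
$$V=P_FZ^*E+\sum_{i=1}^kP_FH_iE\ \subseteq F.$$

For $\varepsilon>0$, the matrix $B=Z^*-P_FZ^*P_F+\varepsilon P_V$ is positive definite on $V$. By (ii), some $B+\sum t_iH_i$ with $t_i\ge0$ is positive definite on $E+V$. By the choice of $V$, the matrices $B$ and $H_i$ all annihilate the orthogonal complement $F\cap V^\perp$. So this sum is positive semidefinite. Adding back $P_FZ^*P_F$ gives
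$$Z^*+\sum_it_iH_i+\varepsilon P_V\succeq0.$$
Hence $D(\varepsilon P_V)\ge M$, and by (1) the projector $P_V$ is a closing direction.

To bound its rank put $s_i=n-\dim F_i$ and $s=s_k$. By (i), $P_FH_i$ vanishes on $F_{i-1}$, so it has rank at most $s_{i-1}$. Also $\dim P_FZ^*E\le s_k$. Since $0=s_0<\dots<s_k=s$ and $k\le m$,
$$\dim V\le s_1+\dots+s_k\le T_m(s).$$
If $s<\sigma$, this is at most $T_m(\sigma-1)\le n-\sigma$, by the minimality of $\sigma$. If $s\ge\sigma$, then $\dim V\le\dim F\le n-\sigma$. This proves the upper bound.

For the lower bound put $r=n-\sigma\ge1$ and $k=\min(m,\sigma,r)$. Set $s_0=0$ and $s_i=\sigma-k+i$ for $1\le i\le k$. Then $k\le r\le\sum s_i$, so there are integers $1\le d_i\le s_i$ with sum $r$. Label the standard basis of $R^n$ as $e_1,\dots,e_\sigma$ and $f_{il}$, where $1\le i\le k$ and $0\le l<d_i$. Put
$$P_i=\sum_{s_{i-1}<j\le s_i}e_je_j^T,\qquad J_i=\sum_{0\le l<d_i}e_{s_i-l}\,f_{il}^T.$$
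Take $b=0$, and define the data by
$$Z(t)=\sum_{i=1}^kt_iP_i+\sum_{i=1}^kt_{i+1}(J_i+J_i^T),\qquad t_{k+1}=1.$$

With $J_0=0$, the equations of Program S are $\langle P_i+J_{i-1}+J_{i-1}^T,X\rangle=0$. If a feasible $X$ annihilates $e_1,\dots,e_{s_{i-1}}$, then $XJ_{i-1}=0$, and equation $i$ makes it annihilate $e_1,\dots,e_{s_i}$. By induction $XJ_k=0$, so the objective vanishes on the feasible set. Since $X=0$ is feasible, the value is 0.

Suppose that $Z(t)+\varepsilon W\succeq0$ for a sequence $\varepsilon\downarrow0$, with $t$ depending on $\varepsilon$. We may assume that $W$ has operator norm at most 1 and that $\varepsilon\le1/8$. If $t_{i+1}\ge1$, the principal submatrix on $e_{s_i}$ and $f_{i0}$ gives
$$(t_i+\varepsilon)\,\varepsilon\ge(t_{i+1}-\varepsilon)^2.$$
Starting from $t_{k+1}=1$, downward induction yields
$$t_i\ge\frac{t_{i+1}}{2\varepsilon}\ge1,\qquad i=1,\dots,k.\tag{8}$$
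Chains of this kind are familiar from Sturm's error-bound example [12]. Here the chain separates the scales of the matrices $J_i$.

Let $F$ be the span of the $f_{il}$. Since $Z(t)|F=0$, we have $W|F\succeq0$. Suppose that $v^TWv=0$ for some nonzero $v\in F$. Then $(Z(t)+\varepsilon W)v=0$, so
$$\sum_{i=1}^kt_{i+1}J_iv=-\varepsilon Wv.$$
Each $J_i$ is injective on the span of its own vectors $f_{il}$ and annihilates the others. So there is a least $i$ with $J_iv\ne0$. Divide by $t_{i+1}$ and let $\varepsilon\to0$. By (8) the limit is $J_iv=0$, a contradiction. Therefore $W|F$ is positive definite, and $\operatorname{rank}W\ge r$. ∎

**COROLLARY 3.** *Over consistent Programs S of order $n\ge2$ with finite value and any number of equations, the worst-case least rank of a closing direction is*
$$n-\left\lfloor\frac{\sqrt{8n+1}-1}{2}\right\rfloor.$$

*Proof.* The number $n-\sigma$ is nondecreasing in $m$. For $m\ge n$, $\sigma$ is the least $s$ with $s(s+3)/2\ge n$. This is the greatest $s$ with $s(s+1)/2\le n$. ∎

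In the extremal program every edge of the sparsity graph meets $e_1,\dots,e_\sigma$. By Theorem 3, moving tilts of rank at most $\sqrt{2n}$ therefore recover its value, while a closing direction must have rank at least $n-\sqrt{2n}$.

The examples of Theorems 3 and 4 have infinite gaps, but one more row and one more equation make the gaps finite. Adjoin an index 0, impose $X_{00}-\langle C,X\rangle=1$, and minimize $X_{00}$. The value is 1. The dual maximizes $y_0$ and has slack matrix
$$(1-y_0)\oplus\Big(y_0C-\sum_iy_iA_i\Big),$$
so $y=0$ is feasible without a tilt. If tilted solutions keep $y_0$ above a positive constant, dividing the second block by $y_0$ gives tilted solutions of the original dual. Hence tilts of too small a rank give a limiting value of at most 0.

Two questions remain open here: whether the infimum in Corollary 1 is attained for $n\ge3$, and what replaces $n-\sigma$ in Theorem 4 for a general sparsity graph.
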